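# Singular Cointegrated Vectors, Unknown Sampling Schemes, and Generic Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an $r$-dimensional $I(1)$ vector driven by $q<r$ shocks, $\tau$ of them permanent, whose transfer function is rational with $N$ simple stable roots. The vector goes through an unknown scalar filter with bounded support. It is then sampled at unrecorded dates, whose gaps are i.i.d., independent of the shocks, and of unknown law. Orthogonal noise is added, which may be $I(1)$ and whose differences may be cross-correlated at finitely many lags. We prove that if $r\ge q+3$ and $N\ge 10(q+1)^2$ then, generically and among models of the same orders, the autocovariances of the observed differences determine the impulse-response functions up to scale, a rotation of the shocks and one speed parameter. They therefore determine the cointegration space, even if the observed series are not cointegrated. The only exception arises for $\tau=q$, where one further solution may remain, with impact and long-run responses exchanged. The bound $q+3$ is optimal if $q\le4$ or $\tau\ge q/3$. For $r=q+3$ and $\tau=q$, a number of roots of order $q^2$ is necessary.

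## 1 Introduction

The factors of a Dynamic Factor Model are typically singular: their number $r$ exceeds the number $q$ of shocks that drive them. Anderson and Deistler (2008) showed that a singular stationary vector with rational spectral density generically has a finite autoregressive representation. Barigozzi, Lippi and Luciani (2015), henceforth BLL, proved the corresponding result for $I(1)$ vectors. Generically there is a finite Vector Error Correction Mechanism and the shocks are fundamental. The second moments of the factors then determine their impulse-response functions up to a rotation.

Non-fundamentalness is, however, only one of the two difficulties with autoregressions discussed by Hansen and Sargent (1991). The other is that the data are not recorded on the clock on which the economy moves. They are sampled, averaged and filtered. Even exact observations at regular dates leave the aliasing problem of Phillips (1973) and Hansen and Sargent (1983). If economic time differs from calendar time, as in Stock (1988), the effective dates are themselves unknown. BLL point to a further obstacle. Idiosyncratic components are likely to be $I(1)$, so that cointegration of the common components does not carry over to the observed variables.

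This paper shows that singularity can overcome these obstacles together, with a fixed number of series and without knowledge of the dates, the filter or the noise.

A small example suggests why. Let $dy_i=a_iy_i\,dt+b_i\,du$, $i=1,2$, with $a_i<0$ and a single shock $u$. Then

$$\operatorname{corr}(y_1,y_2)^2=\frac{4a_1a_2}{(a_1+a_2)^2}.$$

This contemporaneous correlation does not depend on when the series are sampled, yet it gives the ratio of the two roots, up to inversion. With two shocks, their correlation would be a free parameter and this conclusion would fail. The general problem is much harder than the example. Only a few linear combinations of many states are observed, the filter changes the weight of every root, and the noise masks the contemporaneous covariances altogether.

The closest earlier work is that of Georgiou and Lindquist (2019), continued by Cao, Lindquist and Picci (2021). They show that sampling conceals singularity, and they construct low-rank models on a finer time scale from exact, regularly spaced observations. Anderson et al. (2016) and Gersing, Sögner and Deistler (2022) prove generic identification of stationary and cointegrated autoregressions from mixed-frequency data. There the scheme is known and some series are observed at the high frequency. Schlemm and Stelzer (2012) exclude aliasing by restricting the roots. Mlikota (2026) studies identification of the latent frequency of an autoregression under stock or flow sampling. Scherrer and Deistler (1998) study factor models with a fixed number of series and mutually orthogonal idiosyncratic components. To our knowledge, identification of impulse-response functions under an unknown filter and an unknown sampling law has not been obtained before.

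Section 2 defines the models and the observation schemes. In Section 3 we show that, whatever the scheme, the data generically reveal two directions in $\mathbb C^r$ for each stable root. We then state the central fact: if $r\ge q+3$ and $N\ge10(q+1)^2$, these $2N$ directions determine a generic transfer function, up to the ambiguities listed in the abstract. This includes its unit-root term, although no information at frequency zero is used. The main result, Proposition 3, follows. Section 4 gives lower bounds on $r$ and $N$, and Section 5 concludes. The long proof is in the Appendix.

## 2 Singular vectors and observation schemes

### 2.1 The models

A prime denotes transposition without conjugation.

**Definition 1 (Models of given orders).** Fix $r\ge q\ge\tau\ge1$ and $N\ge1$. A model is an $r\times q$ rational matrix

$$G(p)=\frac{\xi\eta'}{p}+\sum_{i=1}^N\frac{c_ib_i'}{p-a_i}.\tag{1}$$

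Here $\xi$ and $\eta$ are real, of sizes $r\times\tau$ and $q\times\tau$, and $c_i\in\mathbb C^r$, $b_i\in\mathbb C^q$, $\operatorname{Re}a_i<0$. Each triple $(a_i,b_i,c_i)$ is real or belongs to a conjugate pair. The $a_i$ are called the roots.

Time is either continuous or discrete, and this choice is common to all the models being compared. In continuous time put $e(a,h)=\exp(ah)$ and define the impulse-response function by

$$\Psi(h)=\xi\eta'+\sum_i c_ib_i'\,e(a_i,h),\qquad h\ge0.$$

In discrete time assume $a_i\ne-1$, put $e(a,h)=\{(1+a)/(1-a)\}^h$ and

$$\Psi(h)=\sqrt2\,\Big\{\xi\eta'+\sum_i\frac{c_ib_i'}{1-a_i}\,e(a_i,h)\Big\},\qquad h=0,1,\ldots$$

In both cases $\Psi(h)=0$ for $h<0$, and the latent vector has increments

$$F(t)-F(s)=\int\{\Psi(t-v)-\Psi(s-v)\}\,u(dv).$$

Here $u$ is an orthonormal $q$-dimensional white noise, and the integral is a sum in discrete time.

**Definition 2 (Genericity).** A statement holds generically if it holds for Lebesgue-almost all parameters, for each possible number of real roots. A parameter value is *free* if the $a_i$ and the entries of $b_i,c_i,\xi,\eta$ are algebraically independent over $\mathbb Q$.

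Almost every parameter value is free. Two comments relate these definitions to the literature.

**C1.** The long-run response is proportional to $\xi\eta'$. Generically there are $\tau$ permanent and $q-\tau$ transitory shocks, and the cointegration space is the orthogonal complement of the columns of $\xi$. Coefficients may vanish, so Definition 1 also contains the models with fewer shocks, fewer permanent shocks or fewer roots.

**C2.** In discrete time $(1-L)F_t=U(L)u_t$, with $U(z)=\sqrt2\,pG(p)$ and $p=(1-z)/(1+z)$. This is the generic stable transfer function of McMillan degree $N$ with $\operatorname{rank}U(1)=\tau$. The family $U=S^{-1}C$ of BLL, with $S$ and $C$ both of degree $k$, corresponds to $N=rk$. One direction is a partial fraction expansion. For the other, solve the linear equations $S(0)=I_r$, $S(e(a_i,-1))c_i=0$, and set $C=SU$.

### 2.2 The observations

We observe only the sequence

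$$x_k=\int F(t_k-s)\,\omega(ds)+\epsilon_k,\qquad k\in\mathbb Z.\tag{2}$$

**Definition 3 (Observation scheme).** A scheme consists of three objects.

1. *Dates* $t_k$, independent of $u$. The gaps $t_k-t_{k-1}$ are i.i.d., have finite mean and are bounded below by a positive constant.
2. A *filter* $\omega$, which is a non-zero finite signed measure with bounded support.
3. A *noise* $\epsilon_k$. Its differences are weakly stationary and orthogonal, at all leads and lags, to the differences of the first term in (2). Cross-covariances between distinct coordinates of $\Delta\epsilon_k$ vanish beyond some finite lag.

In discrete time the dates and the support of $\omega$ are integers. Two pairs, each made of a model and a scheme, are *observationally equivalent* if they give $\Delta x_k$ the same autocovariances.

**C3.** Constant gaps are allowed, with point sampling, sums or weighted averages. So are finite two-sided filters, including those that remove the trend. The dates and the filter must be common to all series.

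**C4.** The noise may be the sum of two parts. One consists of mutually orthogonal $I(0)$ or $I(1)$ components with arbitrary autocorrelation. The other is a cross-correlated vector whose differences are a finite moving average, for example a full-rank random walk.

**C5.** No bound on the support of $\omega$, or on the lag in item 3, is assumed known.

Put

$$\mu(a)=\mathrm E\,e(a,t_1-t_0),\qquad \hat\omega(a)=\int e(a,s)\,\omega(ds).$$

A scheme *separates the roots* if the numbers $\mu(a_i)$ are distinct and non-zero and $\hat\omega(a_i)\hat\omega(-a_i)\ne0$ for all $i$. The function $\mu$ is analytic and non-constant, and $\hat\omega$ is analytic and not identically zero. Hence **every given scheme separates the roots of a generic model**.

## 3 Identification theory for singular I(1) vectors

### 3.1 What survives observation

To each root attach, besides $c_i$, the vector

$$g_i=G(-a_i)\,b_i .$$

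Take $s_0\le s_1\le s_2\le s_3$. For $v\le s_1$, the permanent term cancels in $\Psi(s_3-v)-\Psi(s_2-v)$, and the remaining terms are exponential in $v$. Integrating them against $\Psi(s_1-v)'-\Psi(s_0-v)'$ gives, in both time settings,

$$\mathrm E\{F(s_3)-F(s_2)\}\{F(s_1)-F(s_0)\}'=-\sum_i\{1-e(a_i,s_3-s_2)\}\,e(a_i,s_2-s_1)\,\{1-e(a_i,s_1-s_0)\}\,c_ig_i'.$$

For large $k$, the distance $t_{k-1}-t_0$ exceeds the diameter of the support of $\omega$. We may then integrate this formula twice against $\omega$ and average over the independent gaps. The lag-$k$ autocovariance of the differenced signal in (2) is

$$\Gamma_k=\sum_{i=1}^N\mu(a_i)^{k-1}R_i,\qquad R_i=-\hat\omega(a_i)\hat\omega(-a_i)\{1-\mu(a_i)\}^2\,c_ig_i'.\tag{3}$$

The scheme changes the rate of decay and the size of each term, but leaves its two directions alone. The analogous fact that random sampling preserves eigenfunctions is used in spectral methods for diffusions, see Chorowski and Trabs (2016).

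**Proposition 1.** *Let $r\ge3$, and let $G$ be a generic model with a scheme that separates its roots. Suppose that a model $\tilde G$ of the same orders, with any scheme, is observationally equivalent to it. Then, after reordering, $\tilde\mu(\tilde a_i)=\mu(a_i)$ and*

$$\tilde c_i\ \text{ and }\ \tilde g_i\ \text{ are non-zero multiples of }\ c_i\ \text{ and }\ g_i,\qquad i=1,\ldots,N.\tag{4}$$

*Proof.* At long lags the noise affects only the diagonal of the autocovariances. Generically no entry of $R_i$ vanishes. Geometric sequences with distinct non-zero ratios are linearly independent, and $\tilde G$ contributes at most $N$ of them. The ratios therefore match one to one, and $\tilde R_i$ and $R_i$ agree off the diagonal. Both have rank one, so their diagonals are given by $R_{\alpha\alpha}=R_{\alpha\beta}R_{\gamma\alpha}/R_{\gamma\beta}$ for distinct $\alpha,\beta,\gamma$. Thus $\tilde R_i=R_i$. ∎

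### 3.2 The directions determine the model

Two operations preserve all the directions in (4). A *rescaling* of $G$ is

$$s\,G(p/\kappa)\,Q,\qquad s>0,\quad\kappa>0,\quad Q\ \text{real orthogonal}.\tag{5}$$

Its roots are $\kappa a_i$, and we call $\kappa$ the speed. A rescaling preserves the cointegration space, and it preserves the long-run response up to scale and rotation. In continuous time it replaces $\Psi(h)$ by $s\kappa\Psi(\kappa h)Q$. In that setting no data can detect it, because the filter absorbs the scale and the gaps absorb the speed.

The *mirror* of $G$ is

$$G^\circ(p)=p^{-2}G(1/p)=\frac{\xi\eta'+\sum_ic_ib_i'}{p}-\sum_i\frac{c_ib_i'}{p-1/a_i}.\tag{6}$$

It has $b_i^\circ=-b_i$ and $g_i^\circ=-a_i^2g_i$. In continuous time it exchanges the impact and long-run responses. In discrete time it replaces $U(z)$ by $U(-z)$, so that the response at frequency $\pi$ takes the place of the impact response.

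The following statement is proved in the Appendix.

**Proposition 2 (Rigidity).** *Let $r\ge q+3$ and $N\ge10(q+1)^2$, and let the parameters of $G$ be free. If a model $\tilde G$ of the same orders satisfies (4), then one of the following holds:*

1. *$\tilde G$ is a rescaling of $G$, with $\tilde a_i=\kappa a_i$;*
2. *$\tau=q$ and $\tilde G$ is a rescaling of $G^\circ$, with $\tilde a_i=\kappa/a_i$.*

The set of parameters for which the conclusion fails is semialgebraic and null. It is therefore also nowhere dense, which is the notion of genericity used by BLL.

### 3.3 Identification of the impulse-response functions

**Proposition 3 (Identification under an unknown scheme).** *Let $r\ge q+3$ and $N\ge10(q+1)^2$. Fix any observation scheme and let $G$ be generic. Let $\tilde G$ be any model of the same orders which, with some scheme, is observationally equivalent to $G$.*

*(i) If $\tau<q$, then $\tilde G$ is a rescaling of $G$.*

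*(ii) If $\tau=q$, then $\tilde G$ is a rescaling of $G$ or of $G^\circ$. The second case cannot occur in continuous time if $G$ has at least two real roots.*

*(iii) Suppose that both schemes have constant gaps, $m$ and $\tilde m$. In continuous time, $\tilde\Psi(\tilde mh)=s\Psi(mh)Q$ for some $s>0$ and some orthogonal $Q$. In discrete time, $\tilde m=m$; moreover $\tilde\Psi(h)=s\Psi(h)Q$, provided that $\tau<q$ or $m$ is odd.*

*Proof.* Propositions 1 and 2 give (i) and the first part of (ii). In continuous time $\mu$ and $\tilde\mu$ are strictly increasing on the negative axis, whereas $a\mapsto\kappa/a$ is decreasing. So $\tilde\mu(\kappa/a_i)=\mu(a_i)$ cannot hold for two real roots.

For (iii) we have $e(\tilde a_i,\tilde m)=e(a_i,m)$. In continuous time, take absolute values. In case 1 of Proposition 2 this gives $\kappa\tilde m=m$. In case 2 it gives $|a_i|^2=\kappa\tilde m/m$ for all $i$, which is generically false.

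In discrete time some $a_i$ is transcendental over $\mathbb Q(\kappa)$. Hence $e(\kappa a,\tilde m)=e(a,m)$, or $e(\kappa/a,\tilde m)=e(a,m)$, holds identically in $a$. Comparing zeros gives $\kappa=1$ and $\tilde m=m$. Since $e(1/a,m)=(-1)^me(a,m)$, case 2 requires $m$ to be even. ∎

**C6.** The competitor $\tilde G$ is not assumed generic or fundamental, and the imaginary parts of its roots are unrestricted.

**C7.** The proofs use genericity only for the first $q+3$ rows of $G$. Thus Proposition 3 applies to the common components $\chi=\Lambda F$ of a panel of any fixed size. It suffices that $F$ is generic, with $N\ge10(q+1)^2$, and that $\operatorname{rank}\Lambda\ge q+3$.

**C8.** If $\Delta\epsilon_k$ has a non-singular spectral density at frequency zero, no combination of the observed series is stationary (BLL, Proposition 5). Under (i) the cointegration space of the common components is identified all the same. This remains true if the filter has removed the common trend from the data.

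## 4 How many series and roots are needed

Proposition 1 might appear to discard information. For a large class of schemes, however, the directions are locally all that the data contain.

**Proposition 4.** *Suppose that*

$$(r-q-2)N<\tau(r+q-\tau)-\tfrac12q(q-1)-2.\tag{7}$$

*Fix a scheme in which the spectral density of $\Delta\epsilon_k$ is bounded below by a positive multiple of $I_r$. In continuous time, assume that the law of the gaps dominates a positive multiple of Lebesgue measure on some interval. In discrete time, assume that it charges $N+1$ consecutive integers. Then a generic model is observationally equivalent to uncountably many models, with suitable schemes, no two of which are rescalings of each other.*

*Proof.* Near a generic $G$, the matrices (1) form a real manifold of dimension $N(r+q)+\tau(r+q-\tau)$. The directions in (4) have $2N(r-1)$ real coordinates. At a generic point the map from models to directions has locally constant rank. By (7), its level set through $G$ has dimension greater than $q(q-1)/2+2$, the number of parameters in (5). Every neighbourhood of $G$ in this level set therefore meets uncountably many classes of rescalings.

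Take $\tilde G$ in the level set, close to $G$. Then $\tilde c_i\tilde g_i'=\theta_ic_ig_i'$ with $\theta_i$ close to one. Exponentials with distinct exponents are linearly independent. We can thus perturb the filter and the law of the gaps slightly, on fixed bounded sets, so that

$$\tilde\mu(\tilde a_i)=\mu(a_i),\qquad\hat{\tilde\omega}(\tilde a_i)=\hat\omega(a_i)/\theta_i,\qquad\hat{\tilde\omega}(-\tilde a_i)=\hat\omega(-a_i),$$

and the law keeps total mass one. These linear equations are invariant under conjugation, so the perturbations can be taken real. The assumption on the gaps keeps the perturbed law non-negative.

By (3), the autocovariances of the two signals agree beyond a fixed lag. At the remaining lags their difference tends to zero as $\tilde G\to G$, by dominated convergence and the finite mean of the gaps. Absorb this difference in the autocovariances of $\Delta\epsilon_k$. Its spectral density remains positive, and item 3 of Definition 3 still holds. ∎

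Inequality (7) holds in each of the following cases.

- $r\le q+1$ and $N\ge10(q+1)^2$, for all $q$ and $\tau$.
- $r=q+2$, for all $N$, whenever $q\le4$ or $\tau\ge q/3$.
- $r=q+3$, $\tau=q$ and $N<(q^2+7q-4)/2$.

## 5 Summary and conclusions

A generic singular $I(1)$ vector with at least $q+3$ coordinates and $10(q+1)^2$ stable roots is determined, among models of the same orders, by two directions per root. The only ambiguities are scale, rotation, speed and, when all shocks are permanent, the mirror. These directions survive an unknown common filter, unknown sampling with i.i.d. gaps, and the $I(1)$ noise of Definition 3. Singularity thus bears on time aggregation and on idiosyncratic trends, as well as on fundamentalness.

The results concern population moments. We give no estimator, and separating many exponentials in a short sample is likely to be difficult. The constant $10$ has not been optimized. The case $r=q+2$ remains open for those $q\ge5$ and $\tau<q/3$ that violate (7).

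## Appendix. Proof of Proposition 2

The proof has three parts. In A.2 we study the first-order changes of the vectors $g_i$. In A.3 we show that $G$ and $\tilde G$ admit the same first-order changes; this device comes from Connelly's (2005) work on rigid frameworks. The comparison yields a functional equation, which is solved in A.4. Parameters are treated as complex numbers until the last step.

### A.1 Preliminary remarks

**Remark 1.** A matrix whose entries are rational functions over a field $K$ attains its maximal rank at every point whose coordinates are algebraically independent over $K$.

**Remark 2.** Let $L(x)$ be a matrix with $k$ columns, rational in $x$ over $K$. Let the coordinates of $x_1,\ldots,x_k$ be algebraically independent over $K$. If $L(x_j)z=0$ for all $j$, then $L(x)z=0$ identically. Indeed, points can be chosen successively so that each lowers the dimension of the common kernel, until only the identical solutions remain. Now apply Remark 1.

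**Remark 3.** Let $S(t)$ be a $q\times q$ matrix polynomial of degree at most $k$. Suppose that $S(1/a_i)b_i$ is proportional to $b_i$ for $(k+1)(q+1)$ algebraically independent pairs $(a_i,b_i)$. Then every coefficient of $S$ is a multiple of $I_q$. The conditions are linear in $S$, so by Remark 1 one example suffices. Take distinct $a_i$, and use each coordinate vector and the vector $(1,\ldots,1)'$ exactly $k+1$ times.

### A.2 First-order changes

Here and in A.3 we keep only the first $q+3$ rows, so that $r=q+3$. Let $C=(c_1\cdots c_N)$. Define the $N\times N$ matrix $P$, and the $\tau\times N$ matrix $V$ with columns $V_i$, by

$$P_{ji}=-\frac{b_j'b_i}{a_i+a_j},\qquad V_i=-\frac{\eta'b_i}{a_i}.$$

Then $(g_1\cdots g_N)=CP+\xi V$.

A *variation* $\delta$ consists of tangent vectors $\delta a_i,\delta b_i,\delta\xi,\delta\eta$ and scalars $\delta\rho_i$. The matrix $C$ is held fixed. Define the linear map

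$$J\delta=\big(\delta g_i+\delta\rho_i\,g_i\big)_{i=1}^N\in\mathbb C^{r\times N}.$$

Write $e_\alpha$ for the coordinate vectors of $\mathbb C^r$.

**Lemma 1.** *Let $N\ge10(q+1)^2$ and let the parameters be free. If a row vector $v$ satisfies $e_\alpha v\in\operatorname{im}J$ for $\alpha=1,2,3$, then $v$ belongs to the row space of $V$.*

*Proof.* Let $I=\{1,\ldots,2q+2\}$. For $j\notin I$, replace $c_j$ by $\sigma_jc_j$ and let the scalars $\sigma_j$ vary too. Where $\sigma_j\ne0$ this does not enlarge $\operatorname{im}J$, because a change of $\sigma_j$ can be reproduced by changing $b_j$ and $\rho_j$.

The following *trivial variations* always belong to $\ker J$:

- rotation: $\delta b_i=Zb_i$, $\delta\eta=Z\eta$, with $Z'=-Z$;
- scale: $\delta b_i=b_i$, $\delta\eta=\eta$, $\delta\rho_i=-2$;
- speed: $\delta a_i=a_i$, $\delta\rho_i=1$;
- refactoring: $\delta\xi=\xi Z$, $\delta\eta=-\eta Z'$, with $Z$ any $\tau\times\tau$ matrix;
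- for a single $j\notin I$: $\delta\sigma_j=-\sigma_j$, $\delta b_j=b_j$, $\delta\rho_j=-1$.

They are linearly independent at a free point.

We work at the following special point. For $j\notin I$ put $c_j=e_r$ and $\sigma_j=0$. Set to zero the last row of $\xi$ and the last entry of $c_i$, $i\in I$. Keep all the other parameters algebraically independent. The last row of $G$ then vanishes. In Steps 1 to 3, the symbols $G,\xi,c_i,g_i$ refer to the first $q+2$ rows. A dot denotes differentiation in $p$.

*Step 1: the column space of $G$.* Put $n=\tau+2q+2$ and write

$$G(p)=D(p-A)^{-1}B.$$

Here $A=\operatorname{diag}(0_\tau,(a_i)_{i\in I})$, the matrix $B$ stacks $\eta'$ and the $b_i'$, $i\in I$, and $D=(\xi,(c_i)_{i\in I})$. Let $B_\perp$ be $(n-q)\times n$, of full rank, with $B_\perp B=0$. Define

$$E_p=\ker B_\perp(p-A),\qquad E_\infty=\ker B_\perp .$$

The matrix $(p-A,\ B)$ has rank $n$ for every $p$. The spaces $E_p$ therefore form a holomorphic bundle $E$ of rank $q$ on the Riemann sphere, which depends holomorphically on the parameters.

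Away from the poles, $E_p$ is the range of $(p-A)^{-1}B$. The first $\tau$ coordinate vectors of $\mathbb C^n$ lie in $E_0$. The coordinate vector $f_i$ of root $i$ lies in $E_{a_i}$. The exact sequence

$$0\to\mathcal O(-1)^{n-q}\to\mathcal O^n\to E^*\to0$$

shows that every holomorphic section of $E^*$ has the form $x\mapsto y'x$, with $y\in\mathbb C^n$ constant.

A local section $x(p)$ of $E$ satisfies $B_\perp(p-A)\dot x=-B_\perp x$. So $\dot x\in E_p$ implies $x=Bz$, with $ABz$ in the range of $B$. The same holds at infinity, in the coordinate $1/p$. By Remark 2, $(B,\ AB)$ has rank $2q$, so $z=0$. Thus, at every point of the sphere, a frame of $E$ and its derivative span a space of dimension $2q$.

Put $\gamma(p)=DE_p$, and write $[x]$ for the class of $x$ modulo $\gamma(p)$. The derivative $\dot\gamma(p)$ is the linear map $\gamma(p)\to\mathbb C^{q+2}/\gamma(p)$ that sends the value of a local section to the class of its derivative. The entries of $D$ are algebraically independent over the remaining parameters. Consequently:

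(a) $D$ is injective on every $E_p$.

(b) The classes $[e_1],[e_2],[e_3]$ span the two-dimensional space $\mathbb C^{q+2}/\gamma(p)$, for every $p$.

(c) $\dot\gamma$ vanishes nowhere on the sphere.

(d) $\dot\gamma(p)$ has rank $\min(2,q)$ for all but finitely many $p$. Moreover $\dot\gamma(a_i)c_i\ne0$ for $i\in I$, and $\dot\gamma(-a_i)g_i\neq0$ for all $i$.

Indeed, at a fixed $p$, each of (a), (b), (c) fails only on a set of matrices $D$ of codimension at least two, and $p$ has one dimension. Each assertion in (d) excludes a proper algebraic set of matrices $D$.

A variation induces maps $\delta\gamma(p):\gamma(p)\to\mathbb C^{q+2}/\gamma(p)$, holomorphic on the whole sphere. Away from the poles, $\delta\gamma$ and $\dot\gamma$ send $Gb$ to $[\delta G\,b]$ and $[\dot Gb]$. For $i\in I$, differentiating the relations $c_i\in\gamma(a_i)$ and $g_i\in\gamma(-a_i)$ gives

$$0=(\delta\gamma+\delta a_i\,\dot\gamma)(a_i)\,c_i,\qquad[\delta g_i]=(\delta\gamma-\delta a_i\,\dot\gamma)(-a_i)\,g_i.\tag{A1}$$

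*Step 2: the conclusion holds at the special point.* Let $J\delta^\alpha=e_\alpha v$ for $\alpha=1,2,3$. Define the linear form

$$\ell_{p,b}(x)=\det\big(x,\ \dot G(p)b,\ G(p)\big).$$

For $j\notin I$, apply it to column $j$ at $(p,b)=(-a_j,b_j)$. The terms in $\delta a_j,\delta b_j,\delta\rho_j$ drop out, leaving

$$\ell_{p,b}(\delta^\alpha G(p)\,b)=v_j\,\ell_{p,b}(e_\alpha).\tag{A2}$$

Hence, at all these points,

$$\ell_{p,b}(\delta^\alpha G\,b)\,\ell_{p,b}(e_\beta)=\ell_{p,b}(\delta^\beta G\,b)\,\ell_{p,b}(e_\alpha).\tag{A3}$$

These conditions are linear in the triple $(\delta^\alpha G)_\alpha$. Each $\delta^\alpha G$ lies in a space that does not depend on the pairs $(a_j,b_j)$, $j\notin I$, and whose dimension is at most

$$(2q+2)(q+1)+q(q+2)=3q^2+6q+2.$$

Since $N-2q-2\ge3(3q^2+6q+2)$, Remark 2 shows that (A3) holds identically in $(p,b)$.

As functions of $b$, the expressions $\ell_{p,b}(\delta^\alpha G\,b)$ are quadratic forms and the $\ell_{p,b}(e_\alpha)$ are linear forms. If $q\ge2$, two of these linear forms are independent, by (b) and (d). Thus (A3) implies

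$$\ell_{p,b}(\delta^\alpha G\,b)=(w(p)b)\,\ell_{p,b}(e_\alpha)$$

for a rational row vector $w(p)$ that does not depend on $\alpha$. For $q=1$ this is immediate.

It follows that $[(\delta^\alpha G-e_\alpha w)b]$ and $[\dot Gb]$ are parallel for every $b$. By (d), the two linear maps are proportional. Regard $w$ as the rational section of $E^*$ that sends $(p-A)^{-1}Bb$ to $w(p)b$, and identify $E_p$ with $\gamma(p)$ by (a). We obtain

$$\delta^\alpha\gamma-[e_\alpha]\,w=\varphi_\alpha\,\dot\gamma,\tag{A4}$$

where $\varphi_\alpha\,\partial/\partial p$ is a rational vector field.

Suppose that $w$ has a pole at $p_0$, with leading coefficient $w_0\ne0$. Since $\delta^\alpha\gamma$ is holomorphic, (A4) and (c) make each $[e_\alpha]w_0$ a multiple of $\dot\gamma(p_0)$. By (b) these three maps span a plane, a contradiction. So $w$ is holomorphic, and $w(p)=y'(p-A)^{-1}B$ for some $y$. By (c) the vector fields are holomorphic too. Thus each $\varphi_\alpha$ is a polynomial of degree at most two.

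For $i\in I$, the first equation in (A1) becomes

$$(y'f_i)[e_\alpha]+\{\varphi_\alpha(a_i)+\delta^\alpha a_i\}\,\dot\gamma(a_i)c_i=0.$$

By (b) and (d), $y'f_i=0$ and $\varphi_\alpha(a_i)=-\delta^\alpha a_i$. Therefore $w(p)=y_0'\eta'/p$ for some $y_0\in\mathbb C^\tau$.

Subtract $y_0'V$ from $v$, and subtract the variation $\delta\xi=e_\alpha y_0'$ from $\delta^\alpha$. Now $w=0$, and (A2) gives $v_j=0$ for $j\notin I$. For $i\in I$, the second equation in (A1) reads

$$v_i[e_\alpha]=\{\varphi_\alpha(-a_i)-\delta^\alpha a_i\}\,\dot\gamma(-a_i)g_i.$$

Hence $v_i=0$ and $\varphi_\alpha(-a_i)=\delta^\alpha a_i$. The original $v$ was therefore $y_0'V$.

*Step 3: at the special point, $\ker J$ is spanned by the trivial variations.* Let $J\delta=0$, and apply Step 2 with $v=0$ and $\delta^\alpha=\delta$. As $V$ has rank $\tau$, we have $y_0=0$. Thus $\delta\gamma=\varphi\dot\gamma$, with

$$\varphi(-a_i)=\delta a_i=-\varphi(a_i),\qquad i\in I.$$

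The even part of the quadratic $\varphi$ vanishes, so $\varphi$ is a multiple of $p$. After subtracting a change of speed, $\delta\gamma=0$ and $\delta a_i=0$ for $i\in I$. Hence $\delta G=GM$ for a rational $q\times q$ matrix $M(p)$.

The columns of $X(p)=(p-A)^{-1}BM(p)$ are rational sections of $E$, and $DX=\delta G$. By (a), $X$ has only simple poles, located among those of $\delta G$, and it vanishes at infinity. Comparing residues gives

$$X(p)=\frac{X_0}{p}+\sum_{i\in I}\frac{f_i\,\delta b_i'}{p-a_i},\qquad DX_0=\delta\xi\,\eta'+\xi\,\delta\eta',$$

where the columns of $X_0$ lie in $E_0$. Multiplying by $p-A$ shows that

$$M(p)=M_0+M_1/p,\qquad BM_1=-AX_0,\qquad\delta b_i=M(a_i)'b_i.$$

The first $\tau$ rows of the middle equation give $\eta'M_1=0$. If $\eta'z=0$, then $DX_0z$ lies in the range of $\xi$. By (a), $X_0z$ is then supported on the first $\tau$ coordinates, and so $M_1z=0$.

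For $i\in I$ we now have

$$-\delta\rho_i\,g_i=\delta g_i=G(-a_i)\{M_0+M_0'+(M_1'-M_1)/a_i\}\,b_i.$$

Since $G(-a_i)$ is injective, Remark 3 shows that $M_0+M_0'$ is scalar and $M_1$ is symmetric. Then $M_1$ annihilates both the columns of $\eta$ and $\ker\eta'$, so $M_1=0$.

Subtract a rotation and a change of scale, so that $\delta G=0$. Then $\delta b_i=0$ and $\delta\rho_i=0$ for $i\in I$. After subtracting a refactoring, $\delta\eta$ and the first $q+2$ rows of $\delta\xi$ vanish as well.

For $j\notin I$, the first $q+2$ rows of column $j$ give

$$-\delta a_j\,\dot G(-a_j)b_j+G(-a_j)(\delta b_j+\delta\rho_j\,b_j)=0.$$

By (d), $\delta a_j=0$ and $\delta b_j=-\delta\rho_jb_j$. This is a trivial variation, which we subtract.

There remains the last row. It says that

$$h(p)=\frac{\delta\xi_r\,\eta'}{p}+\sum_{j\notin I}\frac{\delta\sigma_j\,b_j'}{p-a_j}$$

satisfies $h(-a_i)b_i=0$ for all $i$, where $\delta\xi_r$ is the last row of $\delta\xi$. The matrix $(P_{ji})_{i,j\notin I}$ is non-singular by Remark 1, because for equal $b_j$ it is a multiple of a Cauchy matrix. The conditions with $i\notin I$ therefore confine $h$ to a space of dimension $\tau$, defined without reference to the pairs $(a_i,b_i)$, $i\in I$. By Remark 2, the conditions with $i\in I$ force $h=0$. Thus $\delta=0$.

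*Step 4: return to free parameters.* By Step 3 and the independence of the trivial variations, $J$ has its maximal rank at the special point. Consider the linear map

$$(\delta^1,\delta^2,\delta^3,v)\mapsto(J\delta^\alpha-e_\alpha v)_{\alpha=1,2,3}.$$

Its rank is $3\operatorname{rank}J+N-k$, where $k$ is the dimension of the space of vectors $v$ in the lemma. By Step 2, $k=\tau$ at the special point. By Remark 1, $k\le\tau$ at a free point, where the $\sigma_j$ can be absorbed in the $c_j$. Variations of $\xi$ show that the space contains the $\tau$ independent rows of $V$. ∎

### A.3 Comparing the two models

Assume (4). Rescale $\tilde c_i$ and $\tilde b_i$ reciprocally so that $\tilde c_i=c_i$. If $\tilde\eta=0$, set $\tilde\xi=0$ and choose any $\tilde\eta\neq0$; this does not change $\tilde G$. There is an invertible diagonal matrix $\rho=\operatorname{diag}(\rho_i)$ with $g_i=\rho_i\tilde g_i$, that is,

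$$(C\tilde P+\tilde\xi\tilde V)\rho=CP+\xi V.\tag{A5}$$

Let $\tilde J$ be the differential of the left side with respect to $\tilde\zeta=(\tilde a,\tilde b,\tilde\xi,\tilde\eta,\rho)$. Up to invertible diagonal factors, it is the map $J$ at the parameters of $\tilde G$. Hence $\operatorname{rank}\tilde J\le\operatorname{rank}J$, by Remark 1.

The parameters of $G$ are algebraically independent. Any assignment of complex values to their derivatives therefore defines a derivation of the field they generate. In characteristic zero it extends to a derivation $\partial$ of $\mathbb C$. Apply $\partial$ to (A5), whose two sides are rational over $\mathbb Q$. With $\zeta=(a,b,\xi,\eta,I_N)$,

$$\tilde J\,\partial\tilde\zeta+(\partial C)\tilde P\rho=J\,\partial\zeta+(\partial C)P.$$

First take $\partial C=0$. The changes produced by $a,b,\xi,\eta$ then lie in $\operatorname{im}\tilde J$. So do those produced by the $\delta\rho_i$, because $g_i$ is parallel to $\tilde g_i$. With the inequality on ranks, this gives

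$$\operatorname{im}J=\operatorname{im}\tilde J.$$

Next take $\partial\zeta=0$ and $\partial C$ arbitrary. Every row $v$ of $\tilde P\rho-P$ then satisfies $e_\alpha v\in\operatorname{im}J$. Varying $\tilde\xi$ shows the same for every row of $\tilde V\rho$. By Lemma 1, there are vectors $u_j$ in the range of $\eta$, and a $\tau\times\tau$ matrix $T$, such that for all $i,j$

$$\rho_i\,\frac{\tilde b_i'\tilde b_j}{\tilde a_i+\tilde a_j}=\frac{b_i'b_j}{a_i+a_j}+\frac{b_i'u_j}{a_i},\tag{A6}$$

$$\rho_i\,\frac{\tilde\eta'\tilde b_i}{\tilde a_i}=T\,\frac{\eta'b_i}{a_i}.\tag{A7}$$

### A.4 The functional equation

*Step 1: from $N$ roots to a continuum.* Consider tuples $x=(a,b,\tilde a,\tilde b,\rho,u)$ in which the scalars $a,\tilde a,\rho$ and the vector $b$ are non-zero, and $u$ lies in the range of $\eta$. Define two vectors of $\mathbb C^{6q}$:

$$X(x)=(\rho a\tilde b,\ \rho\tilde b,\ \tilde ab,\ b,\ \tilde ab/a,\ b/a),$$

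$$Y(x)=(\tilde b,\ a\tilde b,\ -(b+u),\ -\tilde a(b+u),\ -au,\ -\tilde aau).$$

The equation $X(x)'Y(x_*)=0$ reads

$$(a+a_*)\,\rho\,\tilde b'\tilde b_*=(\tilde a+\tilde a_*)\,b'\Big\{b_*+\Big(1+\frac{a_*}{a}\Big)u_*\Big\}.\tag{A8}$$

By (A6), it holds for every pair among the tuples $x_1,\ldots,x_N$ given by the two models.

Let $\mathcal L$ be the span of the $X(x_i)$. Call a tuple *admissible* if $X(x)\in\mathcal L$ and $Y(x)$ annihilates $\mathcal L$. The $x_i$ are admissible, and any two admissible tuples satisfy (A8).

In reduced echelon form, a subspace of $\mathbb C^{6q}$ has at most $9q^2$ free entries. Let $K$ be the field generated by those of $\mathcal L$ and by the entries of $\eta$. If the coordinates of every pair $(a_i,b_i)$ were algebraically dependent over $K$, the total transcendence degree of these pairs would drop by at least $N$ in passing from $\mathbb Q(\eta)$ to $K$. This is impossible, because $N>9q^2$.

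So one pair $(a_i,b_i)$ is algebraically independent over $K$. The pairs $(a,b)$ that extend to an admissible tuple form a constructible set defined over $K$. It contains that pair, and therefore contains a non-empty Zariski open set $\Omega$.

*Step 2: the roots.* Call $a$ *regular* if both $a$ and $-a$ are first coordinates of points of $\Omega$. All but finitely many values are regular. Setting $a_*=-a$ in (A8) gives

$$(\tilde a+\tilde a_*)\,b'b_*=0.$$

Take two admissible tuples with the same regular $a$, and choose $b_*$ orthogonal to neither of their vectors $b$. They must have the same $\tilde a$. Thus $\tilde a=f(a)$ for regular $a$, and $f(-a)=-f(a)\ne0$. The graph of $f$ is constructible, so $f$ is rational after we discard finitely many more values $\pm a$. It is not constant.

For each regular $a$, choose $q$ admissible tuples over $a$ whose vectors $b$ are linearly independent. Define the $q\times q$ matrix $M(a)$ by $M(a)'b=\rho\tilde b$ for these tuples. For every admissible $x_*$ with $a_*\ne-a$, (A8) gives

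$$M(a)\,\tilde b_*=\frac{f(a)+\tilde a_*}{a+a_*}\Big\{b_*+\Big(1+\frac{a_*}{a}\Big)u_*\Big\}.\tag{A9}$$

The $q$ vectors $\tilde b_*$ chosen over a regular $a_*$ are linearly independent. Indeed, by (A9), a linear relation among them would hold among the expressions in braces for infinitely many $a$, hence identically. At $a=-a_*$ it would be a relation among the $b_*$.

Now let $a$ and $a_*$ be regular, with $f(a)+f(a_*)=0$. If $a+a_*\ne0$, then (A8) makes two bases of $\mathbb C^q$ orthogonal to each other, which is impossible. As $f$ is odd, it follows that $f$ is injective on the regular values. It is therefore an odd Möbius transformation:

$$f(a)=\kappa a\quad\text{(case 1)},\qquad\text{or}\qquad f(a)=\kappa/a\quad\text{(case 2)}.$$

For regular $a_*$, the fraction in (A9) equals $\kappa$ in case 1 and $\kappa/(aa_*)$ in case 2. Put $H(a)=M(a)$ in case 1 and $H(a)=aM(a)$ in case 2. Applying (A9) to a basis of vectors $\tilde b_*$ shows that

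$$H(a)=H_0+H_1/a,\qquad\operatorname{range}H_1\subseteq\operatorname{range}\eta.\tag{A10}$$

Thus (A9) is an identity between rational functions of $a$.

Take $x_*=x_j$ in (A9). The left side has no pole at $a=-a_j$, and $b_j\ne0$. Hence $\tilde a_j=f(a_j)$ for every $j$.

Complex conjugation permutes the indices of both models in the same way, because the lines spanned by the $c_i=\tilde c_i$ are distinct. So $\kappa$ is real. It is positive, since all roots have negative real part. Replacing $\tilde a_i$ by $\tilde a_i/\kappa$ and $\rho_i$ by $\rho_i/\kappa$ is a rescaling of $\tilde G$, so we may assume $\kappa=1$.

*Step 3: the coefficients.* Evaluate (A9) at $x_*=x_i$ and $a=-a_i$. Also compare (A8) for $x=x_i$ with (A9) at $a=a_i$, letting $\tilde b_*$ run through a basis. This gives

$$b_i=H(-a_i)\tilde b_i,\qquad\rho_i\tilde b_i=H(a_i)'b_i\qquad\text{(case 1)},$$

$$b_i/a_i=H(-a_i)\tilde b_i,\qquad\rho_i\tilde b_i=H(a_i)'b_i/a_i\qquad\text{(case 2)}.$$

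By Remark 2, the equations on the right determine $H_0$ and $H_1$ uniquely. They are invariant under conjugation, so $H_0$ and $H_1$ are real. In both cases

$$H(-a_i)H(a_i)'\,b_i=\rho_ib_i.$$

By Remark 3, $H_0H_0'$ and $H_1H_1'$ are multiples of $I_q$. Each of $H_0$ and $H_1$ is therefore either zero or a positive multiple of an orthogonal matrix.

In case 1, equation (A7) reads

$$\tilde\eta'(H_0+H_1/a_i)'b_i=T\eta'b_i.$$

Remark 2 gives $H_1\tilde\eta=0$. Since $\tilde\eta\ne0$, we have $H_1=0$, and $H_0\neq0$ because $\rho_i\ne0$. After a rotation and a change of scale of $\tilde G$, we obtain $\tilde b_i=b_i$ and $\rho_i=1$.

Return now to all the rows of the original models. Since $\tilde g_i=g_i$,

$$(\tilde\xi\tilde\eta'-\xi\eta')\,b_i=0\qquad\text{for all }i.$$

The $b_i$ span $\mathbb C^q$, so $\tilde G=G$.

In case 2, equation (A7) reads

$$\tilde\eta'(H_0+H_1/a_i)'b_i=T\eta'b_i/a_i.$$

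Now $H_0\tilde\eta=0$, so $H_0=0$ and $H_1$ is invertible. By (A10), $\tau=q$. After a rotation and a change of scale, $\tilde b_i=-b_i$ and $\rho_i=-1/a_i^2$. Thus $\tilde G$ has the same stable terms as $G^\circ$ in (6), and $\tilde g_i=g_i^\circ$. As in case 1, the unit-root terms agree, so $\tilde G=G^\circ$. ∎
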